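\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Beyond the Fourier Transform, the Quantum Speedup for Well-Conditioned Toeplitz Systems Is Quasi-Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum computers solve well-conditioned Toeplitz systems $T_n(f)x=b$ in time polylogarithmic in $n$, given an oracle for the generating function $f$. We determine how much of this speedup remains when the Fourier transforms of the input and the output are set aside. Let $|f|\le1$ and $\|T_n(f)^{-1}\|\le\kappa$. Given sample-and-query access to the Fourier transform of a unit vector $b$, a classical algorithm queries and samples the Fourier transform of $x$, up to error $\epsilon$, in time $(\kappa\log n/\epsilon)^{O(\log\kappa+\log\log(1/\epsilon))}$. It also estimates any entry of $T_n(f)^{-1}$. Both terms of the exponent are necessary. When $\kappa$ exceeds an absolute constant and $\kappa,1/\epsilon$ are at most polylogarithmic in $n$, estimating one entry takes $(\log n)^{\Theta(\log\kappa+\log\log(1/\epsilon))}$ classical queries, even for positive definite matrices with an $n^2$-Lipschitz generating function. A quantum computer needs only $\poly(\log n)$. For this problem the speedup can therefore be superpolynomial, but not exponential.
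\end{abstract}

\maketitle

\section{Introduction}

The quantum algorithm for linear systems \cite{hhl} started a search for natural families of matrices that quantum computers invert exponentially faster than classical ones. Two families are well understood. Inversion of sparse matrices is BQP-complete \cite{hhl}. Inversion of low-rank matrices can be imitated classically with polynomial overhead, once the classical algorithm may sample from its input \cite{tang,chia}.

Toeplitz matrices belong to neither family, since they are typically dense and of full rank. They describe stationary time series, convolution equations and discretized integral equations. The usual classical solvers take time at least linear in the dimension $n$ \cite{channg}.

Wan, Yu, Pan, Gao, Wen and Qin \cite{wan} gave a quantum algorithm for $T_n(f)x=b$, where $f$ is a strictly positive function given by an oracle. It applies a Fourier transform to $|b\rangle$, divides by $f$, and transforms back. This inverts a circulant approximation of $T_n(f)$ in time about $\kappa\log^2n$. Block encodings \cite{mw,qsvt,wan2} remove the approximation and invert the Toeplitz matrix itself. The speedup reported in \cite{wan,wan2} is exponential, in comparison with classical solvers that write down the whole solution.

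That comparison leaves open where the advantage comes from. For a circulant matrix, the step between the two Fourier transforms is a division, which classical rejection sampling can perform. For a Toeplitz matrix, that step is a long alternation between two Fourier-conjugate bases. Such alternations can be universal for quantum computation \cite{aa}. Known simulations based on sparsity or on sampling paths \cite{stahlke,glg} cost time exponential in the degree of the inverting polynomial, which is a power of $\kappa$. Other related results concern banded circulant matrices \cite{huang}, or matrices compressed by a sampled diagonal weight \cite{isogai}. We know of no earlier classical algorithm for general Toeplitz systems that is quasi-polynomial in $\kappa$ and $\log n$, and of no superpolynomial classical lower bound for an entry of the inverse in this oracle model.

In this paper we prove both. Suppose that $|f|\le1$, that $\|T_n(f)^{-1}\|\le\kappa$, and that vectors are accessed through their Fourier transforms. Then the system can be solved classically to error $\epsilon$ in time
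\[
(\kappa\log n/\epsilon)^{O(\log\kappa+\log\log(1/\epsilon))}.
\]
For polylogarithmic $\kappa$ and $1/\epsilon$, with $\kappa$ above an absolute constant, the exponent is optimal up to a constant factor. This is so even if only one entry of the inverse is wanted. A superpolynomial separation persists in the class of \cite{wan}, for Lipschitz functions with $1/2\le f\le1$ and $\epsilon=1/\log n$. We do not simulate the first and last Fourier transforms themselves, where exponential separations are possible \cite{aa}.

The algorithm evaluates hierarchical matrix arithmetic \cite{hack} lazily, using the sampling primitives of \cite{tang,chia,legall}. The hierarchical structure of Toeplitz matrices in the Fourier basis is known \cite{mrt,cgsxz}, and so is the use of compressed iterations of logarithmic depth \cite{pan}. The new step is to multiply two such matrices by sampling, at a cost that does not grow with the error already accumulated. The lower bound composes a Hilbert-transform analogue of Forrelation \cite{aa} with itself, in the spirit of \cite{bv,zkh}. Its main point is that the whole recursion fits inside one scalar Toeplitz matrix. For this we borrow analytic functions on ordered groups \cite{hl}, transference to lacunary frequencies \cite{bourgain}, and the viewpoint of reiterated homogenization \cite{milton}.

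Sec.~II collects the basic notions, and Sec.~III describes the algorithm. Sec.~IV analyzes it and states the lower bound. Sec.~V treats special cases, Sec.~VI discusses the scope of the results, and Sec.~VII concludes. The longer proofs are in the appendices.

\section{A review about Toeplitz matrices and sampling access}

Logarithms are to base $2$, $\|\cdot\|$ is the Euclidean or spectral norm, and a contraction is a matrix of norm at most $1$. Arithmetic operations, elementary functions, random real numbers and oracle calls have unit cost. A singular value decomposition of order $k$ costs $\poly(k)$.

Let $f$ be a measurable $2\pi$-periodic complex function with $|f|\le1$. The Toeplitz matrix $T=T_n(f)$ has entries $t_{j-k}$, where
\[
t_k=\frac1{2\pi}\int_0^{2\pi}f(\lambda)e^{-ik\lambda}\,d\lambda .
\]
We assume $\|T^{-1}\|\le\kappa$, with $\kappa\ge2$ and $0<\epsilon\le1/4$. A strictly positive $f$, scaled to have maximum $1$, satisfies this with $\kappa=f_{\max}/f_{\min}$. That ratio also governs the runtime in \cite{wan}.

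For $x\in\mathbb C^n$ put $x(\lambda)=\sum_kx_ke^{ik\lambda}$, so that $z^\dagger Tx=\frac1{2\pi}\int f(\lambda)x(\lambda)\overline{z(\lambda)}\,d\lambda$. The Fourier matrix is given by $(F_nx)_j=n^{-1/2}x(2\pi j/n)$. For an integer $h\ge2$ let $N=hn$, and define the isometry $E:\mathbb C^n\to\mathbb C^N$ by $(Ex)_j=N^{-1/2}x(2\pi j/N)$. If $R$ keeps the coordinates divisible by $h$, then $F_n=\sqrt h\,RE$. With $\omega=e^{2\pi i/N}$, the projection $P=EE^\dagger$ has entries
\begin{equation}\label{eq:P}
P_{jj}=\frac1h,\qquad P_{jl}=\frac{\omega^l-\omega^{nj-(n-1)l}}{N(\omega^l-\omega^j)}\quad(j\ne l).
\end{equation}

\begin{lemma}\label{lem:disc}
Let $D_0$ be the diagonal matrix of the averages of $f$ over the arcs $[2\pi j/N,2\pi(j+1)/N)$. Then $\|E^\dagger D_0E-T\|\le4\pi/h$.
\end{lemma}
\begin{proof}
The form $z^\dagger E^\dagger D_0Ex$ is obtained from the integral for $z^\dagger Tx$ by freezing $x(\lambda)\overline{z(\lambda)}$ at the left end of each arc. The change is at most $N^{-1}\int_0^{2\pi}|(x\bar z)'|\le4\pi n\|x\|\|z\|/N$.
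\end{proof}

An \emph{$(s,\gamma)$-handle} for a vector $u$ consists of two procedures. The first returns $u_j$ on input $j$. The second draws each index $j$ with a probability between $(1-\gamma)|u_j|^2/s^2$ and $(1+\gamma)|u_j|^2/s^2$, and otherwise reports failure. We call $s$ the scale and $\gamma$ the distortion. Sample-and-query access to a unit vector is a $(1,0)$-handle. The next lemma is a form of the standard primitives \cite{tang,chia,legall}.

\begin{lemma}\label{lem:sq}
Let $0<\gamma\le1/10$.
\begin{enumerate}
\item[(a)] The scale of a handle can be increased. A handle for $u$ gives one for $Du$ with the same parameters, if $D$ is a diagonal contraction whose entries can be queried.
\item[(b)] $(s_i,\gamma)$-handles for vectors $u^i$ give a $(\sum_i|c_i|s_i,\gamma)$-handle for $\sum_ic_iu^i$.
\item[(c)] If $\|u\|\le2$, an $(s,\gamma)$-handle gives a $(3\gamma^{-1/2},3\gamma)$-handle, with $O(1+s^2)$ calls per draw.
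\item[(d)] Given an $(s,\gamma)$-handle for $v$, supported in $I$, and the entries of $u$, one can estimate $v^\dagger u$ within $\gamma(1+\|v\|)\|u|_I\|$ with probability $1-\delta$, using $O((1+s^2)\gamma^{-2}\log(1/\delta))$ calls.
\end{enumerate}
\end{lemma}
Proof: see Appendix A.

Halve $\{0,\dots,N-1\}$ repeatedly into intervals until singletons remain. This gives a binary tree of depth $m=\lceil\log N\rceil$. Write $I'$ for the sibling of a node $I$, $\Pi_I$ for the coordinate projection, and $A_{I,I'}=\Pi_IA\Pi_{I'}$. Every matrix is its diagonal plus the sum of its blocks $A_{I,I'}$. Blocks of equal depth share no rows or columns. Hence changing every block by at most $\tau$ in norm changes the matrix by at most $m\tau$.

A \emph{$(K,s,\gamma)$-representation} of $A$, with $K,s\ge1$, is a procedure that returns the diagonal entries of $A$ and, for any requested block, $(s,\gamma)$-handles for vectors with
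\[
A_{I,I'}=\sum_{i=1}^Kp^{I,i}(q^{I,i})^\dagger,\qquad \|p^{I,i}\|,\|q^{I,i}\|\le2 .
\]
Here $p^{I,i}$ is supported in $I$ and $q^{I,i}$ in $I'$. It also represents $A^\dagger$.

We measure the coupling across the tree by $\Phi(A)=\max_I\|\Pi_IA-A\Pi_I\|_F$. Expanding into blocks gives
\begin{equation}\label{eq:cut}
\|\Pi_IA-A\Pi_I\|_F^2=\sum_{J\supseteq I}\big(\|\Pi_IA_{J,J'}\|_F^2+\|A_{J',J}\Pi_I\|_F^2\big),
\end{equation}
where $J$ runs over nodes other than the root. Thus $\|A_{I,I'}\|_F\le\Phi(A)$, and a represented matrix has $\Phi(A)\le4K\sqrt{2m}$. The Leibniz rule for commutators gives $\Phi(AB)\le\Phi(A)+\Phi(B)$ for contractions.

\section{Classical Algorithm}

A representation has exponentially many blocks, so it is never written down. Each numerical estimate is made when it is first needed and is then stored. Each uses its own independent random tape. The resulting vectors and matrices are therefore the same as if all estimates had been made in advance.

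In the next two lemmas every estimate is run with failure probability $\delta$, and the conclusions hold when all estimates succeed. Each call to the output costs $\poly(m,K,s,1/\gamma,\log(1/\delta))$ operations and calls to the input. A call that exceeds this bound after a failed estimate is aborted.

\begin{lemma}[Application]\label{lem:apply}
Let $0<\gamma\le1/10$. From a $(K,s,\gamma)$-representation of a contraction $A$ and an $(s,\gamma)$-handle for $u$, one obtains a handle for a vector $w$ with $\|w-Au\|=O(mK\sqrt\gamma)\|u\|$. Its scale is $\poly(m,K,s,1/\gamma)$ and its distortion is $O(\gamma)$.
\end{lemma}

\begin{lemma}[Multiplication]\label{lem:mult}
There is a constant $c_0$ with the following property. Let $A,B$ be contractions with $(K,s,\gamma)$-representations, let $0<\eta<1/2$, and let $0<\gamma\le(\eta/mK)^{c_0}$. Then one obtains a $(K',O(\gamma^{-1/2}),O(\gamma))$-representation of a contraction $C$ with
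\[
\|C-AB\|\le\eta,\qquad\Phi(C)\le\Phi(A)+\Phi(B)+1,\qquad K'=O\big(m^2(\Phi(A)+\Phi(B)+1)^2/\eta^2\big).
\]
\end{lemma}

The bound on $K'$ does not involve $K$, and the new scale does not involve $s$. This is what allows the lemma to be iterated.

\begin{lemma}\label{lem:base}
Let $D$ be a diagonal contraction whose entries can be queried, and let $0<\zeta<1$. Each of $P$ and $\id-D^\dagger PD$ is within $\zeta$ of a contraction with an $(O(m^4/\zeta^2),1,0)$-representation. A call costs $\poly(m/\zeta)$.
\end{lemma}
Proofs of Lemmas \ref{lem:apply}--\ref{lem:base}: see Appendix A.

\medskip\noindent\textbf{Algorithm.} The input is an oracle for $f$ and a $(1,0)$-handle for $\hat b=F_nb$.
\begin{enumerate}
\item Put $h=\lceil64\pi\kappa^2/\epsilon\rceil$. Define a diagonal contraction $D$ by estimating each entry of $D_0$ within $\epsilon/(16\kappa^2)$, as an average of $f$ at random points of the arc.
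\item Put $J=\lceil4\kappa^2\ln(8\kappa/\epsilon)\rceil$. For $0\le j<J$ consider the product of contractions
\[
W_j=[P(\id-D^\dagger PD)]^jPD^\dagger P .
\]
Represent its factors by Lemma \ref{lem:base}.
\item Multiply the factors along a balanced binary tree by Lemma \ref{lem:mult}.
\item Apply the result to $R^\dagger\hat b$ by Lemma \ref{lem:apply}, obtaining a vector $w^j$.
\item Return a handle for $y=hR\sum_{j<J}w^j$ by Lemma \ref{lem:sq}.
\end{enumerate}

\section{Error Analysis and Runtime}

Steps 3 and 4 do not use the Toeplitz structure, so we analyze them in general.

\begin{theorem}\label{thm:prod}
Let $A_1,\dots,A_d$, $d\ge2$, be contractions with $(K,s,0)$-representations, and let $u$ be a unit vector with a $(1,0)$-handle. For $0<\eta,\delta<1/2$ put $\Gamma=dKsm/\eta$. With probability $1-\delta$ one obtains a $(\Gamma^{O(1)},\eta)$-handle for a vector within $\eta$ of $A_1\cdots A_du$. Each call costs $(\Gamma\log(1/\delta))^{O(\log d)}$ operations and calls to the input.
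\end{theorem}
\begin{proof}
Use Lemma \ref{lem:mult} with error $\eta/(2d)$ at each of the $d-1$ multiplications. All matrices involved are contractions, so the errors add up to at most $\eta/2$. Every intermediate matrix has $\Phi\le d(4K\sqrt{2m}+1)$. Hence all numbers of terms are at most some $K_1=\Gamma^{O(1)}$, which does not depend on the distortion.

Regard the inputs as having distortion $\gamma_0=\Gamma^{-c}$. The distortion grows by a constant factor at each of the $\lceil\log d\rceil$ levels, so it stays below $d^{O(1)}\gamma_0$. For a large constant $c$, this meets the hypothesis of Lemma \ref{lem:mult} at every level. It also makes the error in the final use of Lemma \ref{lem:apply} at most $\eta/2$, and the final distortion at most $\eta$. All scales are $\Gamma^{O(1)}$.

At most $N^2\Gamma^{O(1)}$ estimates are defined altogether. We give each a failure probability of $\delta$ divided by this number. A call at one level then makes $(\Gamma\log(1/\delta))^{O(1)}$ calls to the level below, which proves the bound.
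\end{proof}

\begin{theorem}\label{thm:upper}
Let $|f|\le1$ and $\|T_n(f)^{-1}\|\le\kappa$. Suppose that we have an oracle for $f$ and sample-and-query access to $F_nb$, where $\|b\|=1$. With probability $1-1/n$ the algorithm defines a vector $y$ with $\|y-F_nT_n(f)^{-1}b\|\le\epsilon$. Each of the following tasks then takes time
\begin{equation}\label{eq:time}
(\kappa\log n/\epsilon)^{O(\log\kappa+\log\log(1/\epsilon))}.
\end{equation}
\begin{enumerate}
\item[(i)] Return an entry of $y$.
\item[(ii)] Sample from $|y_j|^2/\|y\|^2$ within total variation distance $\epsilon$.
\item[(iii)] Estimate $z^\dagger T_n(f)^{-1}b$ within $2\epsilon$, with probability $1-1/n$, for a unit vector $z$ such that the entries of $F_nz$ can be queried.
\end{enumerate}
In particular, any entry of $T_n(f)^{-1}$ can be estimated in this time from the oracle for $f$ alone.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, $\poly(\kappa,1/\epsilon)\log N$ samples per arc make all of Step 1 succeed with probability $1-1/(2n)$. Put $\tilde T=E^\dagger DE$. Lemma \ref{lem:disc} gives $\|\tilde T-T\|\le\epsilon/(8\kappa^2)$. Hence $\|\tilde T^{-1}\|\le2\kappa$ and $\|\tilde T^{-1}-T^{-1}\|\le\epsilon/4$. The matrix $S=\sum_{j<J}(\id-\tilde T^\dagger\tilde T)^j\tilde T^\dagger$ satisfies
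\[
\|S-\tilde T^{-1}\|=\|(\id-\tilde T^\dagger\tilde T)^J\tilde T^{-1}\|\le2\kappa e^{-J/4\kappa^2}\le\epsilon/4 .
\]
Since $ESE^\dagger=\sum_{j<J}W_j$ and $F_n=\sqrt hRE$, we have $F_nSb=hR\sum_{j<J}W_jR^\dagger\hat b$.

Each $W_j$ has at most $d=2J+1$ factors. Apply Lemma \ref{lem:base} with $\zeta=\eta/d$ and Theorem \ref{thm:prod} with $\eta=\epsilon/(4hJ)$ and $\delta=1/(2nJ)$. Then $\|w^j-W_jR^\dagger\hat b\|\le2\eta$, so $\|y-F_nSb\|\le\epsilon/2$. This proves the error bound. Because $\Gamma=\poly(\kappa,\log n,1/\epsilon)$ and $\log d=O(\log\kappa+\log\log(1/\epsilon))$, a call to the handle for $y$ costs (\ref{eq:time}), which gives (i).

The handle has polynomial scale and distortion $\eta$, and $1-\epsilon\le\|y\|\le\kappa+\epsilon$. Repeating the draw until it succeeds gives (ii), and Lemma \ref{lem:sq}(d) gives (iii). Finally, the Fourier transform of a basis vector is explicit and has entries of constant modulus.
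\end{proof}

One might hope to replace (\ref{eq:time}) by a polynomial. The next theorem shows that neither term of its exponent can be removed.

\begin{theorem}\label{thm:lower}
There are constants $c,\kappa_0,\epsilon_0>0$ such that the following holds for all large $n$. Let $f$ be real-valued and $n^2$-Lipschitz, with $|f|\le1$. Consider randomized classical algorithms that evaluate $f$ at points of their choice and estimate $(T_n(f)^{-1})_{0,n-1}$ within $\epsilon$ with probability $2/3$.
\begin{enumerate}
\item[(a)] Let $\epsilon=1/4$ and $\kappa_0\le\kappa\le2^{(\log n)^{1/4}}$. Under the promise $T_n(f)\succeq\id/\kappa$, at least $(\log n)^{c\log\kappa}$ evaluations are needed.
\item[(b)] Let $2^{-(\log n)^{1/4}}\le\epsilon\le\epsilon_0$. Under the promise $1/2\le f\le1$, at least $(\log n)^{c\log\log(1/\epsilon)}$ evaluations are needed.
\end{enumerate}
\end{theorem}
Proof: see Appendix B.

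\begin{corollary}\label{cor}
Fix $C$, and let $\kappa_0\le\kappa\le(\log n)^C$ and $4\le1/\epsilon\le(\log n)^C$. Let $f$ be $n^2$-Lipschitz, with $|f|\le1$ and $\|T_n(f)^{-1}\|\le\kappa$. The randomized query complexity of estimating an entry of $T_n(f)^{-1}$ within $\epsilon$ is
\[
(\log n)^{\Theta(\log\kappa+\log\log(1/\epsilon))},
\]
with constants depending on $C$. The same holds if $T_n(f)$ is promised to be positive definite. The quantum complexity is $\poly(\log n)$.
\end{corollary}
\begin{proof}
The classical bounds follow from Theorems \ref{thm:upper} and \ref{thm:lower}. The quantum bound is a standard consequence of \cite{qsvt}. Take $N=\poly(n,\kappa,1/\epsilon)$ to be a power of two. The Lipschitz condition lets us replace the averages in Lemma \ref{lem:disc} by values of $f$, and the proof of that lemma does not need $n$ to divide $N$. Two Fourier transforms and a controlled rotation then block-encode $E^\dagger DE$. Singular value transformation inverts it, and amplitude estimation reads off the entry, with $\poly(\kappa,\log n,1/\epsilon)$ gates.
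\end{proof}

For $\kappa=\log n$ and $\epsilon=1/4$ the classical complexity is $(\log n)^{\Theta(\log\log n)}$. For $1/2\le f\le1$ and $\epsilon=1/\log n$ it is $(\log n)^{\Theta(\log\log\log n)}$, by Theorems \ref{thm:upper} and \ref{thm:lower}(b).

\section{Special cases}

\emph{The Wiener class.} References \cite{wan,wan2} also consider matrices given by coefficients $t_k$ with bounded $\chi=\sum_k|t_k|$. Normalize so that $\chi\le1$. Suppose that we know $\chi$, can query $t_k$, and can draw $k$ with probability $|t_k|/\chi$. Then $\chi e^{ik\lambda}t_k/|t_k|$ is an unbiased estimator of $f(\lambda)=\sum_kt_ke^{ik\lambda}$, of modulus at most $1$. The algorithm uses $f$ only through averages in Step 1. Hence Theorem \ref{thm:upper} holds in this model too.

\emph{Linear prediction.} If $T$ is a covariance matrix, the first column of $T^{-1}$ is the prediction error filter of order $n-1$, divided by the prediction error variance. Here $b$ is a basis vector, so no assumption on access to $b$ is needed. Theorem \ref{thm:upper} estimates the coefficients of this column and samples from its frequency response.

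\section{Discussion}

The choice of basis in Theorem \ref{thm:upper} matters. If $b$ is sampled in one basis and $x$ must be sampled in the Fourier-conjugate basis, the task contains Fourier sampling even for $f=1$. The theorem says that the work between the two transforms has a quasi-polynomial classical simulation. It does not rule out an exponential advantage that comes from the transforms themselves.

Quantum algorithms have also been proposed for dense hierarchical matrices \cite{nkl}. Theorem \ref{thm:prod} applies to any such matrix that has a representation in the sense of Sec.~II, and hence to polynomials in it.

Two questions remain. First, the matrices in Theorem \ref{thm:lower}(a) are positive definite, but the construction does not keep $f$ positive. We do not know whether the term $\log\kappa$ is needed when $f\ge1/\kappa$ pointwise. Second, the algorithm relies on the low rank of the blocks of $P$. This fails for two-level Toeplitz matrices, where an exponential speedup is not excluded.

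\section{Conclusion}

With oracle access to a bounded generating function and frequency-domain access to the vectors, a well-conditioned Toeplitz system can be solved classically in time quasi-polynomial in $\log n$, $\kappa$ and $1/\epsilon$. In the range of Corollary \ref{cor}, the exponent is optimal up to a constant factor. Toeplitz inversion thus has a quantum advantage of its own, beyond that of the Fourier transform, and this advantage is quasi-polynomial.

\appendix

\section{Proofs of Lemmas \ref{lem:sq}--\ref{lem:base}}

\begin{proof}[Proof of Lemma \ref{lem:sq}]
Part (a) is rejection sampling.

For (b), let $S=\sum_i|c_i|s_i$ and $w=\sum_ic_iu^i$. Choose $i$ with probability $|c_i|s_i/S$ and draw $j$ from $u^i$. Accept with probability $|w_j|^2/(S\sum_i|c_i||u^i_j|^2/s_i)$, which is at most $1$ by the Cauchy--Schwarz inequality.

For (c), we may assume $s>3\gamma^{-1/2}$. Make $k=\lceil\gamma s^2/9\rceil$ draws and return the first success. One draw succeeds with probability $\pi\le4(1+\gamma)/s^2$, so $k\pi\le\gamma$. Every output probability is multiplied by $\sum_{i<k}(1-\pi)^i\in[(1-\gamma)k,k]$. The new scale is $s/\sqrt k\le3\gamma^{-1/2}$.

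For (d), draw $j$ from $v$ and output $s^2u_j/v_j$, or $0$ on failure. The bias is at most $\gamma\|v\|\|u|_I\|$, and the second moment is at most $2s^2\|u|_I\|^2$. Take a median of means.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apply}]
Consider one term $pq^\dagger$ of a block $A_{I,I'}$, and write $U=\|u|_{I'}\|$. Lemma \ref{lem:sq}(d) gives a number $c$ with $|c-q^\dagger u|\le3\gamma U$, so $|c|\le3U$. We need to draw $I$ with probability proportional to $|c|^2$, although $U$ is unknown. For $c\ne0$ define the overlap
\[
\mu=\sum_{l\in I'}\min\big(|q_l|^2,|u_l/c|^2\big).
\]
Draw $l$ from $q$ and average the bounded variable $s^2\min(1,|u_l/(cq_l)|^2)$, counting failures as $0$. This gives $\hat\mu$ with $|\hat\mu-\mu|\le\gamma\mu+\gamma^2$.

If $\hat\mu<2\gamma$, reset $c$ to $0$. To bound the resulting error, note that $\mu\le3\gamma$ in this case. On the set where $|u_l|\ge|cq_l|$, the vector $q$ has norm at most $\sqrt\mu$. On the rest of $I'$, the vector $u$ has norm at most $|c|\sqrt\mu$. Therefore $|q^\dagger u|\le\sqrt\mu\,U+2|c|\sqrt\mu\le13\sqrt\gamma\,U$. If instead $\hat\mu\ge2\gamma$, then $\mu\ge\gamma$ and $|\hat\mu/\mu-1|\le2\gamma$. In all cases the final coefficient is within $13\sqrt\gamma\,U$ of $q^\dagger u$.

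Fix a depth and a term index $i$, and let $v=\sum_Ic^{I,i}p^{I,i}$, summed over the nodes of that depth. The supports are disjoint, so $v$ is within $26\sqrt\gamma\|u\|$ of the corresponding part of $Au$. An entry of $v$ involves one coefficient.

To draw from $v$, draw $l$ from $u$ and find the node $I'$ of this depth that contains $l$. Fail if there is none or if its coefficient is zero. Otherwise accept with probability
\[
\frac{\gamma}{\hat\mu}\min\big(1,|cq_l/u_l|^2\big),
\]
and then draw from $p$. Summing over $l\in I'$, the block is accepted with probability $(1+O(\gamma))\gamma|c|^2\mu/(s^2\hat\mu)$. Thus $j$ is returned with probability $(1+O(\gamma))\gamma|v_j|^2/s^4$, and we have an $(s^2/\sqrt\gamma,O(\gamma))$-handle for $v$. Let $w$ be the sum of these at most $mK$ vectors and $\mathrm{diag}(A)u$, and use Lemma \ref{lem:sq}(a,b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
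Call a quantity \emph{negligible} if it is at most $(mK/\eta)^{O(1)}\sqrt\gamma$, with absolute constants. We choose $c_0$ at the end. A diagonal entry of $AB$ is found with negligible error by applying Lemma \ref{lem:apply} twice to a basis vector. For a block we use
\[
(AB)_{I,I'}=\Pi_IA\,B_{I,I'}+\sum_{J\supseteq I}\Pi_IA_{J,J'}B\,\Pi_{I'} .
\]
A term $pq^\dagger$ of $B_{I,I'}$ contributes $(\Pi_IAp)q^\dagger$. A term $pq^\dagger$ of $A_{J,J'}$ contributes $(\Pi_Ip)(\Pi_{I'}B^\dagger q)^\dagger$. Lemma \ref{lem:apply} therefore gives matrices $U,V$ with $k\le(m+1)K$ columns such that $\|UV^\dagger-(AB)_{I,I'}\|_F$ is negligible. Their columns have norm at most $3$ and handles of distortion $O(\gamma)$.

We now compress this block. Estimate the Gram matrices $U^\dagger U$ and $V^\dagger V$ by Lemma \ref{lem:sq}(d), and project the estimates onto the positive semidefinite cone. Let $S_U,S_V$ be the square roots of the results. For positive semidefinite matrices one has $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ \cite[Thm.~X.1.1]{bhatia}. Hence $U-W_US_U$ and $V-W_VS_V$ are negligible, where $W_U,W_V$ are the isometries of the polar decompositions. If a node has fewer than $k$ indices, we append zero rows for the purpose of this analysis. It follows that $C'=W_US_US_VW_V^\dagger$ differs negligibly from the block in Frobenius norm.

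Compute the singular value decomposition $S_US_V=\sum_j\sigma_j\alpha_j\beta_j^\dagger$. For each $\sigma_j\ge\tau:=\eta/(4m)$ define
\[
p^j=\sigma_j^{-1/2}US_V\beta_j,\qquad q^j=\sigma_j^{-1/2}VS_U\alpha_j .
\]
These vectors differ negligibly from $\sqrt{\sigma_j}W_U\alpha_j$ and $\sqrt{\sigma_j}W_V\beta_j$. So they have norm at most $2$, and Lemma \ref{lem:sq}(b,c) gives them handles with the stated parameters. Their number is at most $\|C'\|_F^2/\tau^2\le(\Phi(AB)+1)^2/\tau^2$. The new block $\sum_jp^j(q^j)^\dagger$ differs negligibly in Frobenius norm from the matrix $C'_\tau$ obtained from $C'$ by deleting its singular values below $\tau$.

Let $C_0$ consist of the new blocks and the estimated diagonal. Then $\|C_0-AB\|$ is at most $m\tau$ plus a negligible quantity. Moreover, $C'_\tau$ equals $C'$ times an orthogonal projection on the right, and also on the left. So truncation increases the norm of no row and no column. By (\ref{eq:cut}), $\Phi(C_0)$ exceeds $\Phi(AB)$ at most negligibly. For large $c_0$ we get $\|C_0-AB\|\le\eta/2$ and $\Phi(C_0)\le\Phi(AB)+1$. Take $C=C_0/(1+\eta/2)$.
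\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Let $\mathrm{dist}$ be the cyclic distance on $\mathbb Z_N$, so that $|\omega^j-\omega^l|\ge4\,\mathrm{dist}(j,l)/N$. Put $\zeta'=c\zeta/m$ for a small constant $c$. Partition each node $I$ into $O(m/\zeta')$ intervals, each of diameter at most $\zeta'$ times its distance to the complement of $I$. Singletons near the ends, followed by geometrically growing intervals, achieve this.

On each pair of intervals from $I$ and $I'$, freeze the denominator of (\ref{eq:P}) at one pair of indices. The $(j,l)$ entry changes by $O(\zeta')/\mathrm{dist}(j,l)$. All row and column sums of the absolute error are then $O(\zeta'm)$, so its norm is at most $\zeta/2$.

On each pair of intervals the new matrix is a sum of two rank-one terms, whose factors have constant modulus. If the frozen indices are at distance $d_0$, the entries of a term are at most $1/(4d_0)$ and both intervals have at most $2d_0$ points. So the factors can be given norm at most $1$, and they have exact handles. Multiplying them by $D^\dagger$, using Lemma \ref{lem:sq}(a), gives the blocks of $\id-D^\dagger PD$ up to sign. Finally divide both matrices by $1+\zeta/2$.
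\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We first encode a recursively composed Boolean function in a variational problem on a torus of high dimension. We then transfer that problem to a Toeplitz matrix.

\subsection{Media and their effective values}

Let $\E$ be the mean over $\TT^L$. Order $\mathbb Z^L$ lexicographically, with the last coordinate most significant. Call $u\in L^2(\TT^L)$ \emph{analytic} if its Fourier coefficients vanish at all $v<0$. Let $P_+$ project onto the frequencies $v>0$. For real $\rho$, define the conjugate function by $2P_+\rho=\rho-\E\rho+i\tilde\rho$. For a real trigonometric polynomial of mean zero, $\E(\rho+i\tilde\rho)^4=0$ gives $\|\tilde\rho\|_4\le\sqrt6\|\rho\|_4$. So $P_+$ is bounded on $L^4$, uniformly in $L$.

A \emph{medium} is a pair $(a,r)$ of functions on $\TT^L$ with finitely many values, $a$ real and $r$ complex. Put $q_{a,r}(z)=a|z|^2+\re(r\bar z^2)$. Every real quadratic form on $\mathbb C$ has this shape for some constants $a,r$. The medium has \emph{effective value} $(a_*,r_*)$ if
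\[
\min\{\E\,q_{a,r}(u):u\text{ analytic},\ \E u=\xi\}=q_{a_*,r_*}(\xi)\qquad\text{for all }\xi\in\mathbb C .
\]
It has \emph{weight} $W\ge1$ if minimizers can be chosen real-linear in $\xi$, with $\|u\|_p\le W|\xi|$. The absolute constant $p\in(2,4]$ is fixed below. We use four rules.

(R1) \emph{Optimality.} Suppose $|r|\le a$, $u$ is analytic, and $w=au+r\bar u$ has $\bar w$ analytic. Then $u$ is a minimizer for its mean $\xi$, and the minimum is $\re(\bar\xi\,\E w)$. Indeed, the form is nonnegative, and its first variation $2\re\,\E[\bar vw]$ vanishes for analytic $v$ of mean zero.

(R2) \emph{Similarity.} For constants $\alpha\ne0$ and $\beta$, the map $(a,r)\mapsto(|\alpha|a,\alpha r+\beta)$ acts in the same way on the effective value and preserves the weight. This follows by rotating $u$ and using $\E u^2=(\E u)^2$ for analytic $u$.

(R3) \emph{Nesting.} Split the variables into earlier ones $\theta'$ and later ones $\theta''$. A function is analytic exactly when it is analytic in $\theta''$ for almost every $\theta'$ and its mean over $\theta''$ is analytic in $\theta'$. So, for each $\theta'$, we may replace the medium in $\theta''$ by its effective value without changing the minimum. The weights of the inner and outer media multiply.

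(R4) \emph{Symmetry.} A \emph{twist} $\theta_t\mapsto\theta_t+\varphi_t(\theta_1,\dots,\theta_{t-1})$ and its inverse preserve the measure and analyticity. Hence twists preserve effective values. The map $u(\theta)\mapsto\overline{u(-\theta)}$ also preserves analyticity. Hence $(a(-\theta),\overline{r(-\theta)})$ has effective value $(a_*,\bar r_*)$.

\begin{lemma}\label{lem:mix}
Let $g:\TT\to\{\pm1\}$ have mean $\mu$, and let $s=\sin2\tau$ with $0\le\tau<\pi/4$. The effective value of $(1,sg)$ exists and depends only on $s$ and $\mu$. For $\mu=0$ it is $(\sqrt{1-s^2},0)$, with weight $O((\cos p\tau)^{-1/p})$ if $p\tau<\pi/2$.
\end{lemma}
\begin{proof}
The functions $\psi_\pm=\exp(\pm i\tau(g+i\tilde g))$ extend analytically to the disc, with $|\arg\psi_\pm|\le\tau$ and $\psi_\pm(0)=e^{\pm i\tau\mu}$. Averaging $\re\,\psi_\pm^p$ over circles gives $\E|\psi_\pm|^p\le1/\cos p\tau$ whenever $p\tau<\pi/2$. This includes the exponent $2$. Put $u_\pm=e^{\pm i\pi/4}\psi_\pm$. Since $\psi_\pm/\bar\psi_\pm=\cos2\tau\pm isg$, we get
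\[
u_\pm+sg\,\bar u_\pm=e^{\pm i\pi/4}\cos(2\tau)\,\bar\psi_\pm .
\]
The means $e^{\pm i(\pi/4+\tau\mu)}$ of $u_\pm$ span $\mathbb C$ over $\mathbb R$. Apply (R1) to real combinations of $u_+$ and $u_-$. All means that occur depend only on $\tau$ and $\mu$. For $\mu=0$ we have $\E w=\cos(2\tau)\,\xi$.
\end{proof}

\subsection{A hard Boolean function}

Let $\ell$ be a large integer and $M=\ell^2$. The quadrants of $\theta_1,\dots,\theta_M$ specify a leaf of the complete $4$-ary tree of depth $M$. Assign a multiple of $\pi/2$ to each internal node. Let $\theta'_t$ be $\theta_t$ plus the angle at the node specified by $\theta_1,\dots,\theta_{t-1}$. This is a twist. For a sign $\sigma$, define functions of the leaf by
\[
X=\mathrm{clip}\Big(\frac1\ell\sum_{t=1}^M\sgn\cos\theta'_t\Big),\qquad
Y=\sigma\,\mathrm{clip}\Big(\frac1\ell\sum_{t=1}^M\sgn\sin\theta'_t\Big),
\]
where clip truncates to $[-1,1]$.

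An input of the partial function $G$ consists of two strings of $4M$ signs at each leaf. The promise is that their means equal $X$ and $Y$, for some twist of this kind and some $\sigma$. The value of $G$ is $\sigma$. Lemma \ref{lem:stage} below shows that $\sigma$ is determined by the input. Write $\mathsf R$ for bounded-error randomized query complexity, and $G^k$ for the $k$-fold composition of $G$.

\begin{lemma}\label{lem:hard}
$\mathsf R(G^k)\ge(c_1\ell^{1/4})^k$ for an absolute constant $c_1>0$.
\end{lemma}
\begin{proof}
Fix $\sigma$. Choose the angles independently and uniformly, and the strings uniformly subject to their means. Label each edge of the tree by $(\sgn\cos\theta'_t,\sigma\,\sgn\sin\theta'_t)$. Consider an algorithm making $\nu\le M$ distinct queries, and reveal the angle at a node when a queried path first passes through it. The label of the first edge used at a node is then a fresh uniform pair of signs, for either $\sigma$.

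Compare this with a reference experiment that does not involve $\sigma$. It gives all four edges at a node the label of the first edge used. It answers each query by an independent sign whose mean is computed from these labels. Use the same first labels in both experiments as long as their answers agree.

A queried path departs from a first edge at fewer than $\nu$ nodes. So the values of $X$ and $Y$ in the two experiments differ by at most $2\nu/\ell$. Sampling without replacement changes the mean of an answer by $O(\nu/M)$. The experiments can therefore be coupled to agree with probability $1-O(\nu^2/\ell)$. This proves $\mathsf R(G)=\Omega(\sqrt\ell)$.

Gavinsky, Lee, Santha and Sanyal \cite[Cor.~1]{glss} proved that
$\mathsf R_{1/3}(H\circ G)=\Omega(\mathsf R_{4/9}(H)\sqrt{\mathsf R_{1/3}(G)})$
for every relation $H$ and every partial Boolean function $G$. Here the subscript is the error probability. For the partial Boolean function $H=G^{k-1}$, majority voting gives $\mathsf R_{4/9}(H)=\Omega(\mathsf R_{1/3}(H))$. The claim follows by induction.
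\end{proof}

Given a valid input of $G$, define $\rho$ on $\TT^{M+2}$ as follows. The first $M$ variables select a leaf. The variable $\theta_{M+2}$ selects a position in a string, by means of $4M$ equal arcs. If $\cos\theta_{M+1}>0$, let $\rho$ be the selected sign of the first string plus $1$. Otherwise let it be the selected sign of the second string minus $1$.

\begin{lemma}\label{lem:stage}
There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the medium $(1,\delta\rho)$ has weight $2$ and effective value $(a_1,b_1-i\sigma a_1y)$. The real numbers $a_1,b_1,y$ depend only on $\delta$ and $\ell$, and
\[
a_1=1+O(\delta^2),\qquad b_1=O(\delta^3),\qquad\delta^3/20\le y\le\delta^3 ,
\]
with absolute constants.
\end{lemma}
\begin{proof}
Since $|\rho|\le2$, the equation $u=\xi-\delta P_+(\rho\bar u)$ has a solution with $\|u\|_4\le2|\xi|$, given by a Neumann series. It satisfies (R1). Expanding the series and using $\E\rho=0$, we find
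\begin{equation}\label{eq:expand}
\E w=(1-\delta^2\|P_+\rho\|_2^2)\,\xi+\delta^3\,\E[\rho(P_+\rho)^2]\,\bar\xi+O(\delta^4)|\xi| .
\end{equation}

Eliminate $\theta_{M+2}$ by Lemma \ref{lem:mix}, (R2) and (R3). The remaining medium depends on the strings only through $X$ and $Y$. By (R4), the effective value does not depend on the twist either. The reflection $\theta\mapsto-\theta$ turns a valid input of sign $\sigma$ into one of sign $-\sigma$, so it conjugates $r_*$ and keeps $a_*$. It remains to estimate $\mathrm{Im}\,r_*$ for $\sigma=1$ and no twist.

We have $\mathrm{Im}\,\E[\rho(P_+\rho)^2]=\frac12\E[\rho^2\tilde\rho]$. Decompose $\rho$ and $\rho^2$ into martingale differences in the variables $\theta_1,\dots,\theta_{M+2}$. On the $t$-th difference, conjugation acts as ordinary conjugation in $\theta_t$. For $t=M+1$ and $t=M+2$, the two differences are multiples of one function of $\theta_t$ once the earlier variables are fixed. These levels contribute nothing, since a real function is orthogonal to its conjugate.

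Given $\theta_1,\dots,\theta_M$, the means of $\rho$ and $\rho^2$ are $(X+Y)/2$ and $2+X-Y$. Conjugation is antisymmetric, so $\E[\rho^2\tilde\rho]=\E[X\tilde Y]$.

The $2M$ signs $\alpha_t=\sgn\cos\theta_t$ and $\beta_t=\sgn\sin\theta_t$ are independent and uniform. Put $S=\ell^{-1}\sum_t\alpha_t$. The $t$-th difference of $X$ is $\alpha_t$ times a function of $\alpha_1,\dots,\alpha_{t-1}$ with mean $\E[X\alpha_t]=\E[S\,\mathrm{clip}\,S]/\ell$. The same holds for $Y$ and the $\beta_t$. Therefore
\[
\E[X\tilde Y]=\E[\alpha_1\tilde\beta_1]\,\big(\E[S\,\mathrm{clip}\,S]\big)^2 .
\]
The Fourier series of the square waves give
\[
\E[\alpha_1\tilde\beta_1]=-\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}<-0.72 .
\]
Also $S\,\mathrm{clip}\,S\ge S^2-\frac4{27}S^4$ and $\E S^4\le3$, so $\E[S\,\mathrm{clip}\,S]\ge5/9$. Hence $-1\le\E[X\tilde Y]\le-1/5$. Now (\ref{eq:expand}) proves the lemma for small $\delta_0$.
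\end{proof}

\subsection{Composition}

\begin{lemma}\label{lem:comp}
There are absolute constants $p\in(2,4]$ and $C$ such that every valid input of $G^k$, of value $\sigma$, determines a medium with the following properties. It has $L\le k(M+3)$ variables and is constant on the boxes of the grid with $4M$ equal arcs per variable. Its value at a given point can be computed from one query to the input. Its effective value is $(1,\sigma\Delta)$ and its weight is at most $C^k$. We can arrange either of the following, with $\Delta$ independent of the input:
\begin{enumerate}
\item[(a)] $\Delta=\delta_0$ and $|a|+|r|\le C^k$;
\item[(b)] $(\delta_0/5)^{3^k}\le\Delta\le\delta_0$ and $|a-1|+|r|=O(\delta_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A single input sign $g$ is encoded by the constant medium $(1,\delta_0g)$. Suppose that the inputs of the outermost copy of $G$ are encoded by media with effective values $(1,\delta g)$. In the medium $(1,\delta\rho)$, replace each value $(1,\delta(g\pm1))$ by the corresponding medium, with $r$ translated by $\pm\delta$, in new later variables. By (R2), (R3) and Lemma \ref{lem:stage}, the result has effective value $(a_1,b_1-i\sigma a_1y)$.

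For (b), apply the similarity $r\mapsto i(r-b_1)/a_1$. This gives effective value $(1,\sigma y)$, and we continue with $y$ in place of $\delta$. Since $y/5\ge(\delta/5)^3$, the bound on $\Delta$ follows. Each step translates by $O(\delta)$ and rescales by $1+O(\delta^2)$. The successive values of $\delta$ sum to at most $2\delta_0$, which gives the pointwise bound.

For (a), we have $\delta=\delta_0$ and must restore the gap. A similarity gives effective value $(1,i\sigma y)$. Add a new first variable. Place this medium on the upper half of the new circle, and a constant medium $(1,R_0)$ on the lower half, where $R_0\ge0$. By Lemma \ref{lem:mix}, (R2) and (R3), the effective value becomes
\[
\Big(\sqrt{1-s^2},\ \frac{R_0+i\sigma y}2\Big),\qquad s=\frac12\sqrt{R_0^2+y^2}.
\]
Choose $R_0\in[0,2]$ so that $\sqrt{1-s^2}=y/(2\delta_0)$. This is possible because $y\le\delta_0^3$. The similarity $r\mapsto-i(2\delta_0/y)(r-R_0/2)$ then gives $(1,\sigma\delta_0)$.

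Since $y\ge\delta_0^3/20$, the number $s$ is bounded away from $1$ by an absolute constant. So one fixed $p>2$ serves in Lemma \ref{lem:mix} at every step. Each step multiplies the weight and the pointwise bound by a constant. Each point of the torus still depends on at most one input sign, whose position is determined by the point.
\end{proof}

\subsection{Transfer to a Toeplitz matrix}

Take a medium from Lemma \ref{lem:comp}, with weight $W$ and $|a|+|r|\le K$, where $K\ge1$. Put $\eta=\Delta/(200W^2)$.

\emph{Smoothing.} Let $\chi(\theta)=\min(1,d(\theta)/w_0)$, where $d(\theta)$ is the least distance from a coordinate of $\theta$ to the grid. The set $Z=\{\chi<1\}$ has measure at most $2MLw_0$. Choose $w_0\le1$ so that $2K(2MLw_0)^{1-2/p}=\eta$, and define
\[
a'=\chi a+(1-\chi)K+\eta,\qquad r'=\chi r .
\]
These functions are $O(K/w_0)$-Lipschitz in the maximum metric, and
\[
\eta|z|^2\le q_{a',r'}(z)-q_{a,r}(z)\le(\eta+2K1_Z)|z|^2 .
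\]
Since $q_{1,\sigma\Delta}\ge0$, every analytic $u$ satisfies $\E q_{a',r'}(u)\ge\eta\|u\|_2^2$. Inserting the old minimizer and using H\"older's inequality gives
\begin{equation}\label{eq:energy}
0\le\min_{\E u=\xi}\E q_{a',r'}(u)-q_{1,\sigma\Delta}(\xi)\le2\eta W^2|\xi|^2=\Delta|\xi|^2/100 .
\end{equation}

\emph{A Toeplitz operator on an order interval.} Define the real function $g=a'+2\re(r'e^{-i\theta_{L+1}})$ on $\TT^{L+1}$, so that $|g|\le3K$. Let $e$ be the last unit vector of $\mathbb Z^{L+1}$, and let $\Lambda=\{v:0\le v\le e\}$. Let $\mathcal T$ be multiplication by $g$, compressed to functions with spectrum in $\Lambda$.

The operator $\mathcal T$ commutes with the antiunitary involution $x\mapsto e^{i\theta_{L+1}}\bar x$. So it is determined by its quadratic form on the fixed vectors. These are $x=u+e^{i\theta_{L+1}}\bar u$ with $u$ analytic on $\TT^L$, and they satisfy
\[
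\|x\|^2=2\|u\|^2,\qquad\langle x,\mathcal Tx\rangle=2\,\E q_{a',r'}(u).
\]
Hence $\mathcal T\succeq\eta$. By (\ref{eq:energy}), the Schur complement of $\mathcal T$ onto the frequencies $0$ and $e$ is within $\Delta/100$ of $\left(\begin{smallmatrix}1&\sigma\Delta\\\sigma\Delta&1\end{smallmatrix}\right)$. Inverting this matrix, with $\Delta\le1/2$, gives
\begin{equation}\label{eq:corner}
-\sigma\,\re(\mathcal T^{-1})_{0,e}\ge0.96\,\Delta .
\end{equation}

\emph{The generating function.} For an integer $B$ with $B^L\le n-1$, put
\[
f(\lambda)=g\big(\lambda,B\lambda,\dots,B^{L-1}\lambda,(n-1)\lambda\big),\qquad
\phi(v)=\sum_{t\le L}v_tB^{t-1}+(n-1)v_{L+1}.
\]
Let $g_Q$ be the Fej\'er mean of $g$ of order $Q$ in each variable, and let $f_Q$ be its restriction to the same line. Then $\|g-g_Q\|_\infty=O(KL\log Q/(w_0Q))$. Choose $Q$ so that this error is at most $\eta^2\Delta/1000$ for all orders from $Q$ on. The Neumann series gives a polynomial $\pi$, of degree $d_0=\poly(K,1/\eta)$, that approximates $1/t$ within $\Delta/100$ on $[\eta/4,4K]$. Take $B=d_0Q+2$. Then
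\begin{equation}\label{eq:B}
\log B=O(\log(LMKW/\Delta)).
\end{equation}

\emph{Positivity.} Let $x\in\mathbb C^n$, extended by zero to $\mathbb Z$. For $j\in\mathbb Z$ define a trigonometric polynomial $X_j$ whose coefficient at $v\in\{0,\dots,B-1\}^{L+1}$ is $x_{\phi(v)+j}$, and whose other coefficients vanish. The map $\phi$ is strictly increasing on $\{0,\dots,B-1\}^L\times\mathbb Z$, and $\phi(e)=n-1$. So the spectrum of $X_j$ lies in $v_0+\Lambda$, where $v_0$ is its least element. Therefore $\E[g|X_j|^2]\ge\eta\|X_j\|^2$. Summing over $j$ gives
\[
B^{L+1}\,x^\dagger T_n(f_B)x\ge\eta B^{L+1}\|x\|^2 ,
\]
because the normalized overlaps of a box with its translates are the Fej\'er multipliers. It follows that $T_n(f)\succeq\eta/2$.

\emph{The corner entry.} Let $\mathcal T_Q$ be the compression of $g_Q$ to $\Lambda$. Both $\mathcal T_Q$ and $T_n(f_Q)$ have spectrum in $[\eta/4,4K]$. Their inverses are within $\Delta/125$ of $\mathcal T^{-1}$ and $T_n(f)^{-1}$, respectively.

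For $j\le d_0$, the entries $(\mathcal T_Q^j)_{0,e}$ and $(T_n(f_Q)^j)_{0,n-1}$ are sums over walks in $\mathbb Z^{L+1}$ that start at $e$. Each step is weighted by a Fourier coefficient of $g_Q$. In the first sum, the walk stays in $\Lambda$ and ends at $0$. In the second, its image under $\phi$ stays in $[0,n-1]$ and ends at $0$.

At every point $v$ of such a walk, all coordinates of $v$ and $v-e$ are less than $B$ in absolute value. For such vectors the sign of $\phi$ is the lexicographic sign. So the two sums are identical, and $\pi(\mathcal T_Q)_{0,e}=\pi(T_n(f_Q))_{0,n-1}$. Together with (\ref{eq:corner}), this gives
\begin{equation}\label{eq:final}
-\sigma\,\re\,(T_n(f)^{-1})_{0,n-1}\ge0.9\,\Delta .
\end{equation}

\subsection{Choice of parameters}

Take $\ell=\lfloor(\log n)^{1/8}\rfloor$.

For part (a), use Lemma \ref{lem:comp}(a) with $K=W=C^k$, where we may assume $C\ge1/\delta_0$. The function $f/(3K)$ has modulus at most $1$. Its Toeplitz matrix is at least $\eta/(6K)\ge C_1^{-k}$, for an absolute constant $C_1>2$. Put $\kappa_0=C_1$ and $k=\lfloor\log\kappa/\log C_1\rfloor$. By (\ref{eq:final}), the real part of the corner entry of the inverse has sign $-\sigma$ and modulus at least $2.7K\delta_0>1$.

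For part (b), use Lemma \ref{lem:comp}(b) with $K=1+O(\delta_0)$. Then $f=1+O(\delta_0)$, so $3f/4$ takes values in $[1/2,1]$ if $\delta_0$ was chosen small enough. Let $k$ be the largest integer with $(\delta_0/5)^{3^k}\ge\epsilon$. For small $\epsilon_0$ we have $k=\Omega(\log\log(1/\epsilon))$ and $3^k\le\log(1/\epsilon)$. By (\ref{eq:final}), the real part of the corner entry has sign $-\sigma$ and modulus at least $1.2\Delta>\epsilon$.

In both cases $k$, $M$ and, by (\ref{eq:B}), $\log B$ are $O((\log n)^{1/4})$. Hence $L\log B=O((\log n)^{3/4})$, and $B^L\le n-1$ for large $n$. The normalized generating function has Lipschitz constant $O(n/w_0)\le n^2$.

An estimate within $\epsilon$ thus reveals the value of $G^k$, and each evaluation of $f$ can be answered with one query to the input of $G^k$. By Lemma \ref{lem:hard}, the number of evaluations is at least $(c_1\ell^{1/4})^k=(\log n)^{\Omega(k)}$. This proves both parts. \qed

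\end{document}
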